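# Minimal sketch size for the randomized Gram-Schmidt process with reorthogonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The RGS-L2 algorithms of Jang and Grigori orthonormalize the columns of an $n\times m$ matrix $W$ by a sketched projection followed by one classical or modified Gram-Schmidt pass. Their sketching matrix is required to be a subspace embedding. We determine how far this requirement can be relaxed, in the standard rounding model and for $W$ independent of the sketch. A Gaussian sketch with $m-1+p$ rows suffices for every $p\ge0$, although for $p=0$ it is not even injective on the range of $W$. Under a numerical nonsingularity condition depending on $\delta$, the loss of orthogonality is, with probability $1-\delta$, at most $\delta^{-2/(p+2)}$ unit round-offs for the classical variant and $\delta^{-1/(p+1)}$ for the modified variant, up to a polynomial in the dimensions and $\log(1/\delta)$. No distribution of sketches of the same size improves either exponent, provided that this size is at most $n/2$. With $m-2$ rows or fewer, the worst-case loss grows at least linearly with the condition number of $W$, until orthogonality is lost entirely.

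**Keywords:** Randomized Gram-Schmidt process, Reorthogonalization, Oversampling, Round-off error analysis, Lower bounds

**MSC:** 65F25, 65G50, 60B20, 68W20

## 1 Introduction

Random sketching replaces vectors of length $n$ by their images under a random matrix $\Theta\in\mathbb R^{t\times n}$. The sketch size $t$ determines how much data must be reduced and stored. It is usually chosen so that $\Theta$ is an $\epsilon$-embedding, that is, so that $\Theta$ preserves inner products of unit vectors in the relevant subspace up to an error $\epsilon<1$. The analyses of the *randomized Gram-Schmidt* (RGS) algorithm [2] and of randomized Cholesky QR [3, 4] rest on this property.

Jang and Grigori [1] combined RGS with one pass of the *classical* or *modified Gram-Schmidt* (CGS/MGS) algorithm. The resulting methods, RGS-L2C and RGS-L2M, compute an $l_2$ orthonormal basis in about $3nm^2$ flops. For an $\epsilon$-embedding they state a loss of orthogonality of $O(nm^{3/2})\bar u$, where $\bar u$ is the unit round-off. The size they quote for a Rademacher embedding exceeds $54m/\epsilon^2$, whereas their experiments use $t<5m$.

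Several works go towards smaller sketches. Higgins et al. [4] admit $\epsilon$ close to 1 in randomized Cholesky QR. Additive oversampling is standard in low-rank approximation [5], and Epperly and Webber [6] determined the minimax mean-squared error of sketched least squares over all sketch distributions, in exact arithmetic. These results do not settle the question for RGS-L2C. With $t\approx m$, the vectors that enter the second pass form a matrix whose condition number $\kappa$ grows with $m$. For MGS, Björck's bound $O(\kappa\bar u)$ [7] suggests that this is harmless. For CGS, the general bound attributed to Kiełbasiński [8] is $O(\kappa^{m-1}\bar u)$, and the quadratic bound of [9] requires a different normalization [10].

In this paper, we prove that $t=m-1$ is the exact threshold for a loss of orthogonality that does not depend on $\kappa(W)$. We also find the optimal dependence on the failure probability for $m-1\le t\le n/2$, and show that it differs between the two variants when $t\ge m$. The main step is that the error growth factors of RGS-L2C are dominated by ratios of chi-square variables whose moments telescope. Table 1 summarizes the results.

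| Sketch | Size $t$ | Variant | Loss of orthogonality | Reference |
|---|---|---|---|---|
| $\epsilon$-embedding | order $m/\epsilon^2$ | both | $O(nm^{3/2})\bar u$, as stated | [1] |
| any | $\le m-2$ | both | $\ge c\,\bar u\,\kappa(W)/\sqrt m$ | Theorem 5 |
| Gaussian | $m-1+p$ | L2C | $\le\mathfrak p\,\delta^{-2/(p+2)}\bar u$ | Theorem 2 |
| any | $m-1+p\le n/2$ | L2C | $\ge c\,\delta^{-2/(p+2)}\bar u/(p+2)$ | Theorem 6 |
| Gaussian | $m-1+p$ | L2M | $\le\mathfrak p\,\delta^{-1/(p+1)}\bar u$ | Theorem 3 |
| any | $m-1+p\le n/2$ | L2M | $\ge c\,\delta^{-1/(p+1)}\bar u/\sqrt{p+1}$ | Theorem 6 |

*Table 1: Here $\mathfrak p$ is a polynomial in $n$, $t$ and $\log(1/\delta)$. Our upper bounds hold with probability $1-\delta$ under condition (4.2). The lower bounds, truncated at $1/4$, hold for some $W$ and some rounding errors allowed by the standard model, with probability at least $1/4$ (Theorem 5) or $\delta\le1/16$ (Theorem 6).*

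We do not rely on the rounding error analysis of [1]. Its estimate (4.9) bounds the residual of the first projection by $O(nm)\bar u\|w_j\|$, which fails already when $W$ has orthonormal columns.

Section 2 collects the tools. Section 3 reduces the rounding error analysis to a linear recurrence. Section 4 proves the upper bounds, including one for a fast sketch with $m-1$ rows. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminary

Throughout, $5\le m\le n$, and $W=[w_1,\dots,w_m]\in\mathbb R^{n\times m}$ has full rank and does not depend on $\Theta$. Its exact QR factorization is $W=QR$, with positive diagonal in $R$. We write $W_j$ and $Q_j$ for the first $j$ columns, and $\|\cdot\|$ for the $l_2$ norm. Computed quantities carry a bar. The letters $C$ and $c$, and the constants hidden in $O(\cdot)$, are positive and absolute. When $t\ge m-1$, the *oversampling* is $p=t-m+1$.

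We use the standard rounding model
$$fl(x\ \mathrm{op}\ y)=(x\ \mathrm{op}\ y)(1+\vartheta),\qquad|\vartheta|\le\bar u,\tag{2.1}$$
and likewise for square roots. The errors $\vartheta$ may depend on $\Theta$ in any way.

A Gaussian matrix has independent $N(0,1)$ entries. We recall the following facts for a Gaussian $G\in\mathbb R^{t\times k}$ and $x>0$.

* **(G1)** If $k\le t$, the entries of the triangular QR factor $B$ of $G$ are independent, with $B_{ij}\sim N(0,1)$ for $i<j$ and $B_{jj}^2\sim\chi^2_{t-j+1}$ (Bartlett decomposition [13]).
* **(G2)** $\mathbb P(\chi^2_\nu\le x)\le(ex/\nu)^{\nu/2}$ (Chernoff bound).
* **(G3)** If $2\le k\le t$ and $\nu=t-k+1$, then $\mathbb P(\|G^\dagger\|>x)\le(e\sqrt t/(\nu x))^{\nu}$ (see [14] and [5, Proposition A.3]).
* **(G4)** $\mathbb P(\|G\|>\sqrt t+\sqrt k+x)\le e^{-x^2/2}$ (see [5, Section 10]).

For a random variable $Y\ge0$, put $|Y|_s=(\mathbb EY^s)^{1/s}$. Integrating the tail shows that, for $0<s<\sigma$,
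$$\mathbb P(Y>x)\le(Y_0/x)^\sigma\ \text{ for all }x>0\quad\Longrightarrow\quad|Y|_s\le Y_0\big(\sigma/(\sigma-s)\big)^{1/s}.\tag{2.2}$$
If $q$ is uniform on the unit sphere of $\mathbb R^d$ with $d\ge3$, each coordinate has density at most $\sqrt{d/2\pi}$. Hence, for fixed $h\in\mathbb R^d$,
$$\mathbb P\big(|h^Tq|\ge\|h\|/(2\sqrt d)\big)\ge1/2.\tag{2.3}$$

## 3 Error propagation in the RGS-L2 process

### 3.1 RGS-L2 algorithms

**Algorithm 1** (Jang and Grigori [1]). For $j=1,\dots,m$:

1. $y_j=\arg\min_y\|S_{j-1}y-\Theta w_j\|$, where $S_{j-1}=[s_1,\dots,s_{j-1}]$.
2. $x_j=w_j-Q_{j-1}y_j$.
3. Orthogonalize $x_j$ against $Q_{j-1}$ by one CGS pass (RGS-L2C) or one MGS pass (RGS-L2M). Call the coefficients $r_j$ and the result $v_j$.
4. $R(1{:}j-1,j)=y_j+r_j$; $\ R(j,j)=\|v_j\|$; $\ q_j=v_j/R(j,j)$; $\ s_j=\Theta q_j$.

As in [1], Line 1 is assumed to be backward stable. Precisely, there are $\xi\ge1$ and $\theta\ge\|\Theta\|$ such that, whenever $\|\bar Q_{j-1}\|\le2$ and $\sigma_{\min}(\Theta\bar Q_{j-1})>\xi\theta\bar u$,
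$$\bar y_j=(\Theta\bar Q_{j-1}+\Delta S)^\dagger(\Theta w_j+\Delta s),\qquad\|\Delta S\|\le\xi\theta\bar u,\quad\|\Delta s\|\le\xi\theta\bar u\|w_j\|.\tag{3.1}$$
Dense products and a Householder solver give $\theta=\|\Theta\|$ and $\xi=O(ntm)$ [12, Theorem 20.3]. For a sketch applied in factored form $\Theta=G\Omega$, we take $\theta=\|G\|\|\Omega\|$.

From now on, $S=\Theta Q=[s_1,\dots,s_m]$ is the sketch of the exact factor. Suppose that $S_{m-1}$ has full column rank and that $\|S\|\le\mu$. For $j\le m-1$, let $S_j=U_jB_j$ be the QR factorization. We write $B_{ij}$ for the entries of $B_{m-1}$, and set
$$\beta_j=B_{jj},\qquad\alpha_j=\|B_j^{-1}\|,\qquad\alpha_0=1/\mu.$$
For $j\le m$, set
$$b_j=U_{j-1}^Ts_j,\qquad z_j=-S_{j-1}^\dagger s_j=-B_{j-1}^{-1}b_j,\qquad\tau_j=(1+\|z_j\|^2)^{1/2}.$$
In exact arithmetic, $x_j=R(j,j)(q_j+Q_{j-1}z_j)$. The $\alpha_j$ are nondecreasing, and the last column of $B_j^{-1}$ is $(z_j;1)/\beta_j$. Therefore
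$$\|b_j\|\le\mu,\qquad\tau_j\le\sqrt2\,\mu\alpha_{j-1},\qquad\tau_j/\beta_j\le\alpha_j,\tag{3.2}$$
where the last inequality is for $j\le m-1$.

### 3.2 Reduction to a linear recurrence

**Definition 1** (Amplification factor). *A sequence of symmetric matrices $E_j\in\mathbb R^{j\times j}$ is admissible if*
$$E_j=\begin{bmatrix}E_{j-1}&f_j-N_{j-1}z_j\\(f_j-N_{j-1}z_j)^T&\varphi_j\end{bmatrix},\qquad\|f_j\|\le\tau_j,\quad|\varphi_j|\le1.\tag{3.3}$$
*For RGS-L2C, $N_j=E_j$. For RGS-L2M, $N_j$ is the upper triangular part of $E_j$, including the diagonal. The amplification factor $A$ of the variant is the supremum of $\|E_m\|$ over admissible sequences.*

Every admissible sequence extends to length $m$, so $\|E_j\|\le A$ for all $j$.

**Theorem 1.** *Let $K\ge\max\{A,\mu\alpha_{m-1}\}$, and suppose that*
$$\xi(1+\theta/\mu)\,nm^2K^4\,\bar u\,\kappa(W)\le c\tag{3.4}$$
*for a sufficiently small $c$. Then Algorithm 1 does not break down, and*
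$$\|I-\bar Q^T\bar Q\|\le Cn\sqrt m\,K\bar u,\qquad\|W-\bar Q\bar R\|\le CnmK\bar u\|W\|.\tag{3.5}$$

*Proof.* Put $\eta=n\sqrt m\,\bar u$ and $\kappa=\kappa(W)$. We prove two statements by induction, for an absolute constant $C_0\ge1$ to be fixed:

* the matrices $(\bar Q_j^T\bar Q_j-I)/(C_0\eta)$ form an admissible sequence;
* $W_j+\Delta W_j=\bar Q_j\bar R_j$, where $\bar R_j$ has positive diagonal and the $i$th column of $\Delta W_j$ has norm at most $C_0K\eta\|w_i\|$.

They imply (3.5), and they are clear for $j=1$. Assume them up to $j-1$. Abbreviate $\bar Q=\bar Q_{j-1}$ and $E=\bar Q^T\bar Q-I$, and let $N$ be formed from $E$ as in Definition 1. Set
$$h=C_0\sqrt mK\eta\kappa,\qquad\varepsilon=\xi(1+\theta/\mu)\sqrt mK^2h.$$
Then $\|\Delta W_{j-1}\|\|W^\dagger\|\le h$ and $\|E\|_F\le C_0\sqrt mK\eta\le h$. By (3.4), $C_0\sqrt mK\varepsilon\le C_0^2c$. We choose $c$ after $C_0$ to make this small, so no constant in an $O(\cdot)$ below depends on $C_0$.

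*The computed basis.* The matrix $V=\bar R_{j-1}R_{j-1}^{-1}$ satisfies $\bar QV=Q_{j-1}+O(h)$, whence $V^TV=I+O(h)$. Since $V$ is upper triangular with positive diagonal, a comparison of entries gives
$$\|V-I\|_F\le\|V-V^{-T}\|_F=O(\sqrt mh).$$
Hence
$$\bar Q=Q_{j-1}+O(\sqrt mh),\qquad\bar Q^Tq_j=O(\varepsilon).\tag{3.6}$$

*The first projection.* Write $w_j=W_{j-1}a+\rho q_j$ with $\rho=R(j,j)$. The vector $(-a;1)/\rho$ is the last column of $R_j^{-1}$. Thus $\|a\|\le\rho\|W^\dagger\|$ and $\rho\le\|w_j\|\le\kappa\rho$. With $y_*=\bar R_{j-1}a$, we obtain
$$w_j=\bar Qy_*+\rho\,(q_j+O(h)),\qquad\|y_*\|=O(\|w_j\|).$$
Let $\hat S=\Theta\bar Q+\Delta S$, and define $\hat s$ by $\Theta w_j+\Delta s=\hat Sy_*+\rho\hat s$. Both $\hat S-S_{j-1}$ and $\hat s-s_j$ have norm
$$O(\theta\sqrt mh+\xi\theta\bar u\kappa)=O(\mu\varepsilon/K^2).$$
This is small compared with $\sigma_{\min}(S_{j-1})\ge\mu/K$, so (3.1) applies and $\hat S$ has full column rank. For matrices of equal rank, $\|X^\dagger-Y^\dagger\|\le2\|X^\dagger\|\|Y^\dagger\|\|X-Y\|$ [15]. Hence
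$$\bar y_j=y_*+\rho\hat S^\dagger\hat s=y_*-\rho\,(z_j+O(\varepsilon)).$$
In particular, $\|\bar y_j\|=O(K\|w_j\|)$. The rounding error $\Delta x$ of Line 2 therefore has norm $O(K\eta\|w_j\|)=O(\rho\varepsilon)$, and
$$\bar x_j=\rho\,(q_j+\bar Qz_j+O(\varepsilon)),\qquad\|\bar x_j\|=O(\rho\tau_j).\tag{3.7}$$

*The second projection.* Both variants satisfy
$$\bar v_j=\bar x_j-\bar Q\bar r_j+g,\qquad(I+E-N)\bar r_j=\bar Q^T\bar x_j+g',\qquad\|g\|,\|g'\|=O(\eta\|\bar x_j\|).\tag{3.8}$$
For CGS, these are the usual bounds for matrix-vector products. For MGS, all intermediate vectors have norm at most $2\|\bar x_j\|$. Each update has error $O(\bar u\|\bar x_j\|)$, and each inner product has error $O(n\bar u\|\bar x_j\|)$. Hence
$$\bar r_j(i)=\bar q_i^T\bar x_j-\sum_{k<i}E_{ik}\bar r_j(k)+O(n\bar u\|\bar x_j\|),$$
which gives (3.8).

By (3.6)–(3.8), $\bar r_j=\rho(z_j+O(\varepsilon))$ and $\bar v_j=\rho(q_j+O(\varepsilon))\ne0$. Moreover, (3.8) yields the identity
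$$\bar Q^T\bar v_j=-N\bar r_j-g'+\bar Q^Tg.$$
Normalization gives $\bar q_j=\bar v_j/\|\bar v_j\|+O(n\bar u)$. Therefore
$$\bar Q^T\bar q_j=-Nz_j+O(\|N\|\varepsilon\tau_j)+O(\eta\tau_j),\qquad\|\bar q_j\|^2=1+O(\eta),$$
where $\|N\|\varepsilon\le C_0\sqrt mK\eta\varepsilon\le\eta$. Finally, the new column of $\Delta W_j$ consists of $\Delta x$, $g$ and the errors of Line 4, so it has norm $O(K\eta\|w_j\|)$. Taking $C_0$ larger than these absolute constants completes the induction. □

## 4 Loss of orthogonality

For $p\ge0$ and $0<\delta<1$, define
$$\lambda=\log\frac{8m^2}{\delta},\qquad\zeta=\frac{t+\lambda}{p+1}.\tag{4.1}$$
Our numerical nonsingularity condition is
$$\xi\,n^{3/2}m^2K^4\,\bar u\,\kappa(W)\le c,\tag{4.2}$$
with $K$ specified in each theorem. Like the condition in [1], it is linear in $\kappa(W)$.

### 4.1 Analysis of RGS-L2C

We first reduce (3.3) to a scalar recurrence. The congruence used below is related to the Cholesky viewpoint of [9, 10]. The squared entries $B_{ij}^2$ are in the spirit of Yamamoto [11], who connected the stability of CGS with Hadamard products.

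**Lemma 1.** *Define $D_1,\dots,D_{m-2}$ and $\Phi$ by*
$$\beta_j^2D_j=4\sqrt m\,\mu^2\alpha_{j-1}^2+\sum_{i<j}B_{ij}^2D_i,\qquad\Phi=\max_{j\le m-2}D_j+\sqrt{2m}\,\alpha_{m-2}^2.\tag{4.3}$$
*Then, for RGS-L2C, $\max\{A,\mu\alpha_{m-1}\}\le C\mu^3\Phi/\beta_{m-1}$.*

*Proof.* Take an admissible sequence and put $F_j=B_j^{-T}E_jB_j^{-1}$. By (3.3),
$$E_j\begin{bmatrix}z_j\\1\end{bmatrix}=\begin{bmatrix}f_j\\\varphi_j+f_j^Tz_j-b_j^TF_{j-1}b_j\end{bmatrix}.\tag{4.4}$$
Consequently, $F_j$ has leading block $F_{j-1}$. Its last column is $B_{j-1}^{-T}f_j/\beta_j$ above the diagonal, and its last diagonal entry $d_j$ satisfies
$$\beta_j^2d_j=\varphi_j+2f_j^Tz_j-b_j^TF_{j-1}b_j.$$
By (3.2), $\|B_{j-1}^{-T}f_j\|/\beta_j\le\alpha_j^2$. The off-diagonal part of $F_j$ thus has Frobenius norm at most $\sqrt{2m}\,\alpha_j^2$. Also $|\varphi_j+2f_j^Tz_j|\le2\tau_j^2\le4\mu^2\alpha_{j-1}^2$. Hence
$$\beta_j^2|d_j|\le(4+\sqrt{2m})\,\mu^2\alpha_{j-1}^2+\sum_{i<j}B_{ij}^2|d_i|.$$
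Since $4+\sqrt{2m}\le4\sqrt m$, induction gives $|d_j|\le D_j$, and so $\|F_{m-2}\|\le\Phi$.

The last two columns are treated separately, so that only one power of $\beta_{m-1}$ appears. Write $F=F_{m-2}$ and $B=B_{m-2}$, and note that $1\le\tau_{m-1}^2\le\mu^2\Phi$. Since $E_{m-2}=B^TFB$ and $E_{m-2}z_{m-1}=-B^TFb_{m-1}$, we have $\|E_{m-1}\|=O(\mu^2\Phi)$. Split $b_m=(b';b'')$ with $b''$ scalar. Then
$$-z_m=\begin{bmatrix}B^{-1}b'\\0\end{bmatrix}+\frac{b''}{\beta_{m-1}}\begin{bmatrix}z_{m-1}\\1\end{bmatrix},\qquad E_{m-1}\begin{bmatrix}B^{-1}b'\\0\end{bmatrix}=\begin{bmatrix}B^TFb'\\b_{m-1}^TFb'+f_{m-1}^TB^{-1}b'\end{bmatrix}.$$
The last vector has norm $O(\mu^2\Phi)$, and so does (4.4) for $j=m-1$. As $|b''|\le\mu$ and $\beta_{m-1}\le\mu$, it follows that $\|E_{m-1}z_m\|=O(\mu^3\Phi/\beta_{m-1})$. Finally,
$$\mu\alpha_{m-1}\le\mu\alpha_{m-2}+\frac{\mu\tau_{m-1}}{\beta_{m-1}}\le\frac{3\mu^2\alpha_{m-2}}{\beta_{m-1}}\le\frac{\mu^3\Phi}{\beta_{m-1}}.$$
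By (3.2), this also bounds $\|f_m\|/\sqrt2$, which completes the estimate of $\|E_m\|$. □

**Theorem 2.** *Let $\Theta$ be Gaussian with $t=m-1+p$ rows, $p\ge0$. Suppose that (4.2) holds with*
$$K=\sqrt m\,\lambda^2\zeta^{9/2}\,(m/\delta)^{2/(p+2)}.$$
*Then, with probability at least $1-\delta$, RGS-L2C satisfies (3.5) for all rounding errors allowed by (2.1) and (3.1).*

*Proof.* Take $\mu=\sqrt t+\sqrt m+\sqrt{2\lambda}$, so that $\mu^2=O(t+\lambda)$. The matrix $S$ is Gaussian. By (G1) and (G4), each of the events
$$\|S\|\le\mu,\qquad\|\Theta\|\le\sqrt n\,\mu,\qquad\max_{i<j}B_{ij}^2\le2\lambda\tag{4.5}$$
fails with probability at most $\delta/8$. We define $D_j$ by (4.3) on the whole probability space, and do not condition on (4.5).

Let $s=(p+2)/2\ge1$. Apply (2.2) with $\sigma=(p+3)/2$, and note that $(p+3)^{1/s}\le3$. By (G2), (G3) and monotonicity in $j$, we have for $1\le j\le m-3$
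$$\omega_j:=|\beta_j^{-2}|_s\le\frac{3e}{p+3},\qquad|\alpha_j^2|_s\le\frac{3e^2t}{(p+3)^2}.$$
The second bound also holds for $j=0$. Thus the terms $\psi_j=4\sqrt m\,\mu^2\alpha_{j-1}^2$ satisfy $|\psi_j|_s\le\psi:=C\sqrt m\,\zeta^2$ for $j\le m-2$.

*Growth of the partial sums.* Put $\Sigma_j=D_1+\dots+D_j$. For $2\le j\le m-3$,
$$\Sigma_j=\Sigma_{j-1}\sum_{i<j}\frac{D_i}{\Sigma_{j-1}}\Big(1+\frac{B_{ij}^2}{\beta_j^2}\Big)+\frac{\psi_j}{\beta_j^2}.$$
The variables $\psi_j,D_1,\dots,D_{j-1}$ are functions of $B_{j-1}$, which is independent of the last column of $B_j$. The weights $D_i/\Sigma_{j-1}$ sum to one. By convexity of $x^s$, conditionally on $B_{j-1}$, and by Minkowski's inequality,
$$|\Sigma_j|_s\le|\Sigma_{j-1}|_s\,\big|1+g^2/\beta_j^2\big|_s+\psi\,\omega_j,$$
where $g\sim N(0,1)$ is independent of $\beta_j$.

The sum $\beta_j^2+g^2$ has the law of $\beta_{j-1}^2$. As a sum of two independent chi-square variables, it is independent of the ratio $(\beta_j^2+g^2)/\beta_j^2$. Hence
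$$\omega_j=\big|1+g^2/\beta_j^2\big|_s\ \omega_{j-1}.$$
The recurrence therefore becomes $|\Sigma_j|_s/\omega_j\le|\Sigma_{j-1}|_s/\omega_{j-1}+\psi$. Since $|\Sigma_1|_s\le\psi\omega_1$, we obtain
$$|\Sigma_j|_s\le j\psi\omega_j\le C\sqrt m\,\zeta^3\qquad(j\le m-3).\tag{4.6}$$

*The tail of $\Phi$.* For $j\le m-2$, let $Z_j=\psi_j+2\lambda\Sigma_{j-1}$, with $\Sigma_0=0$. Then $|Z_j|_s\le C\lambda\sqrt m\,\zeta^3$. On the events (4.5),
$$\Phi\le\Phi_*:=\max_{j\le m-2}Z_j/\beta_j^2+\sqrt{2m}\,\alpha_{m-2}^2.$$
The variable $\beta_j^2$ is independent of $Z_j$ and stochastically dominates $\chi^2_{p+2}$. By (G2),
$$\mathbb P(Z_j/\beta_j^2>x)\le\mathbb E\Big(\frac{eZ_j}{(p+2)x}\Big)^s.$$
Together with (G3) for $\alpha_{m-2}$ and a union bound, this gives
$$\mathbb P(\Phi_*>x)\le m\Big(\frac{C\lambda\sqrt m\,\zeta^3}{(p+1)x}\Big)^s\qquad(x>0).\tag{4.7}$$

*The last pivot.* The variable $\beta=\beta_{m-1}$ is independent of $\Phi_*$, and $\beta^2\sim\chi^2_{p+1}$. The event $\beta<\delta/8$ has probability at most $\delta/8$. If $p\ge1$, then (G2) and (2.2) with $\sigma=p+1$ give $|\beta^{-1}|_s\le C/\sqrt{p+1}$. If $p=0$, then $s=1$ and $\mathbb E[\beta^{-1};\beta\ge\delta/8]\le1+\log(8/\delta)\le\lambda$. In both cases, (4.7) yields
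$$\mathbb P\big(\Phi_*/\beta>x,\ \beta\ge\delta/8\big)\le m\Big(\frac{C\lambda^2\sqrt m\,\zeta^3}{(p+1)^{3/2}x}\Big)^s.$$
Choose $x$ so that the right-hand side equals $\delta/2$, and use $\mu^3/(p+1)^{3/2}=O(\zeta^{3/2})$. With probability at least $1-\delta$, the events (4.5) hold and $\mu^3\Phi/\beta\le CK$. Lemma 1 and Theorem 1 complete the proof. □

### 4.2 Analysis of RGS-L2M

For the modified variant, we adapt the argument of Björck [7].

**Theorem 3.** *For RGS-L2M and any sketch as in Section 3.1, $A\le8\sqrt m\,\mu\alpha_{m-1}$. In particular, let $\Theta$ be Gaussian with $t=m-1+p$ rows, $p\ge0$, and suppose that (4.2) holds with*
$$K=\sqrt m\,\zeta\,\delta^{-1/(p+1)}.$$
*Then, with probability at least $1-\delta$, RGS-L2M satisfies (3.5) for all rounding errors allowed by (2.1) and (3.1).*

*Proof.* Let $T$ be the unit upper triangular matrix with columns $(z_j;1;0)$, and let $\Delta=\mathrm{diag}(\tau_j)$. By (3.3), the $j$th column of $N_mT$ is $(f_j;\varphi_j;0)$. Hence $\|N_mT\Delta^{-1}\|_F\le\sqrt{2m}$.

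The first $m-1$ rows of $\Delta T^{-1}$ are $\mathrm{diag}(\tau_j/\beta_j)[B_{m-1},b_m]$, and its last row has norm $\tau_m$. By (3.2), $\|\Delta T^{-1}\|\le(1+\sqrt2)\mu\alpha_{m-1}$. Since $\|E_m\|\le2\|N_m\|+1$, the bound on $A$ follows.

In the Gaussian case, (G3) gives $\alpha_{m-1}\le e\sqrt t\,(2/\delta)^{1/(p+1)}/(p+1)$ with probability at least $1-\delta/2$. We intersect this event with the first two events in (4.5) and apply Theorem 1. □

**Remark.** For $t\ge2m$ and fixed $\delta$, we have $\zeta=O(1)$. The loss of orthogonality is then $O(nm\log^2m)\bar u$ for RGS-L2C and $O(nm)\bar u$ for RGS-L2M, with constants depending on $\delta$.

### 4.3 Fast sketching and cost

A dense Gaussian sketch would cancel the saving in flops of RGS-L2. We therefore apply it after a fast embedding, as in multisketching [4]. The next theorem shows that $m-1$ rows still suffice. Its exponent is not optimized.

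**Theorem 4.** *Let $\Omega\in\mathbb R^{d\times n}$, $d\le n$, be a fixed $\frac15$-embedding for the range of $W$. Let $\Theta=G\Omega$ with $G\in\mathbb R^{(m-1)\times d}$ Gaussian. Suppose that (4.2) holds with $K=(m/\delta)^{10}$ and with $\xi\|\Omega\|$ in place of $\xi$. Then both variants satisfy (3.5) with probability at least $1-\delta$.*

*Proof.* Let $P$ be the triangular factor of $\Omega Q_{m-1}$. Then $B_{m-1}=HP$, where $H$ has the law in (G1) with $t=k=m-1$. The embedding property gives
$$P_{jj}^2\ge\tfrac45,\qquad\sum_{i\le j}P_{ij}^2\le\tfrac65,\qquad\sum_{i<j}P_{ij}^2\le\tfrac25.$$
By (G3) and (G4), outside an event of probability $3\delta/8$,
$$\|S\|\le\mu:=C\sqrt{m/\delta},\qquad\alpha_{m-1}\le\alpha:=C\sqrt m/\delta,\qquad\|G\|\le\sqrt n\,\mu.$$
In that case $D_j\le4\sqrt m\,\mu^2\alpha^2D_j'$, where $\beta_j^2D_j'=1+\sum_{i<j}B_{ij}^2D_i'$.

Put $a_j=\mathbb E(\beta_j^2D_j')$ for $j\le m-2$. The variable $\beta_i^2D_i'$ depends only on the first $i-1$ rows of $H$, while $\beta_i=H_{ii}P_{ii}$. Hence
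$$\mathbb ED_i'=\frac{a_i}{P_{ii}^2\,(m-i-2)}\qquad(i\le m-3).$$
In $B_{ij}=H_{ii}P_{ij}+\sum_{i<k\le j}H_{ik}P_{kj}$, the sum is centered and independent of $(H_{ii},D_i')$. Therefore
$$\mathbb E(B_{ij}^2D_i')\le a_iP_{ij}^2/P_{ii}^2+\tfrac65\,\mathbb ED_i',\qquad\text{so}\qquad a_j\le1+\frac12\max_{i<j}a_i+\frac32\sum_{i<j}\frac{a_i}{m-i-2}.$$
The increasing sequence $\pi_j=2\prod_{i<j}\big(1+\frac3{m-i-2}\big)$ satisfies $\pi_j=2+3\sum_{i<j}\frac{\pi_i}{m-i-2}$. By induction, $a_j\le\pi_j\le2\binom m3\le m^3/3$.

Markov's inequality now gives $\beta_j^2D_j'\le m^4/\delta$ for all $j\le m-2$, except with probability $\delta/3$. Since $1/\beta_j\le\alpha$ for $j\le m-1$,
$$\mu^3\Phi/\beta_{m-1}\le C(\mu\alpha)^5m^{9/2}/\delta\le CK.$$
Lemma 1, the bound on $A$ in Theorem 3, and Theorem 1 give the claim. □

For the partial subsampled randomized Hadamard transform, $d=O((m+\log(n/\delta))\log(m/\delta))$ rows give such an $\Omega$ with probability $1-\delta$ [1, 2]. With an updated QR factorization in Line 1, the total cost is $3nm^2+O(nm\log n+m^2d)$ flops.

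## 5 Lower bounds on the sketch size

In this section $\Theta$ has an arbitrary distribution. The matrix $W$ may depend on that distribution, but not on the sample. The rounding errors that we exhibit are allowed by (2.1), so the bounds limit every analysis in the standard model. They make no claim about a particular floating-point format.

### 5.1 Fewer than $m-1$ rows

For $t\le m-2$ the last least squares problem is underdetermined, so we allow any replacement for it.

**Theorem 5.** *Let $t\le m-2$. Replace Line 1 by any rule, possibly randomized, that computes $y_j$ from $\Theta$, $\Theta w_j$ and $W_{j-1}$. For every $\kappa\ge3$ and either variant, there is a matrix $W$ with $\kappa(W)\le\kappa$, and there are rounding errors allowed by (2.1), such that with probability at least $1/4$*
$$\|I-\bar Q^T\bar Q\|\ge\min\Big\{\frac12,\ \frac{\bar u\,\kappa}{9\sqrt m}\Big\}.$$

*Proof.* Fix $Q$ with orthonormal columns and put $\sigma=\kappa/3$. Let $r$ be uniform on the unit sphere of $\mathbb R^{m-1}$, and take
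$$W=[\,Q_{m-1},\ Q_{m-1}r+q_m/\sigma\,].$$
Then $\|W\|^2\le2+\sigma^{-2}$ and $\|W^\dagger\|^2\le1+2\sigma^2$, so $\kappa(W)\le2\sigma+\sigma^{-1}\le\kappa$.

Let all operations be exact, except that each coefficient in Line 3 of step $m$ is multiplied by $1+\bar u$. In both variants, $\bar Q_{m-1}=Q_{m-1}$ and $\bar v_m=q_m/\sigma-\bar uQ_{m-1}(r-y_m)$. The loss of orthogonality is thus at least
$$X/\sqrt{1+X^2}\ge\min\{1,X\}/\sqrt2,\qquad X=\bar u\sigma\|r-y_m\|.$$

Condition on $\Theta$ and on the randomness of the rule, and let $h$ be a unit null vector of $\Theta Q_{m-1}$. The reflection $r\mapsto r-2(h^Tr)h$ preserves the law of $r$. It also leaves $\Theta w_m$, and hence $y_m$, unchanged. For at least one member of each reflected pair, $\|r-y_m\|\ge|h^Tr|$. By (2.3), $\|r-y_m\|\ge1/(2\sqrt m)$ with probability at least $1/4$. By Fubini's theorem, the same holds for some fixed $r$. □

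### 5.2 Optimality of the exponents

We test the sketch against a randomly rotated input, a standard device for minimax bounds of the kind proved in [6].

**Theorem 6.** *Let $t=m-1+p\le n/2$ with $p\ge0$, and let $0<\delta\le1/16$. For each variant there is a matrix $W$ with orthonormal columns for which the following holds with probability at least $\delta$. Either $\Theta W_{m-1}$ is rank deficient, or a single rounding error allowed by (2.1) causes*
$$\|I-\bar Q^T\bar Q\|\ge\min\Big\{\frac14,\ \frac{c\,\bar u}{p+2}\,\delta^{-2/(p+2)}\Big\}\qquad\text{for RGS-L2C},$$
$$\|I-\bar Q^T\bar Q\|\ge\min\Big\{\frac14,\ \frac{c\,\bar u}{\sqrt{p+1}}\,\delta^{-1/(p+1)}\Big\}\qquad\text{for RGS-L2M}.$$

*Proof.* Take $W=Q$. Put $k=m-2$ for RGS-L2C and $k=m-1$ for RGS-L2M.

*The effect of one error.* Suppose that $S_{m-1}$ has full column rank. Let the only error be $\bar R(k,k)=1/(1+\bar u)$, so that $\bar q_k=(1+\bar u)q_k$. Set $\gamma=(1+\bar u)^2-1\ge2\bar u$. We may assume that the loss of orthogonality $\ell$ is at most $1/4$.

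The computed and exact bases have the same spans, so $\bar x_j=q_j+Q_{j-1}z_j$ for $j>k$. In both variants, $\bar v_{k+1}=q_{k+1}-\gamma z_{k+1}(k)q_k$. Thus
$$\bar q_{k+1}=q_{k+1}\cos\phi-q_k\sin\phi,\qquad\tan\phi=\gamma z_{k+1}(k).$$
Since $|\sin\phi|\le\ell\le1/4$, we have $\cos^2\phi\ge15/16$. For RGS-L2M this already gives
$$\ell\ge\bar u\,|z_m(k)|.\tag{5.1}$$

For RGS-L2C we take one more step. As $\|\bar q_{m-1}\|=1$,
$$\bar q_{m-1}^T\bar v_m=-(\bar q_{m-1}^T\bar q_k)(\bar q_k^T\bar x_m)=(1+\gamma)\,z_m(k)\sin\phi.$$
Write $\bar v_m=q_m+v'$ with $v'$ in the range of $\bar Q_{m-1}$. From $\sigma_{\min}(\bar Q_{m-1})^2\ge3/4$ and $\|\bar Q_{m-1}^T\bar q_m\|\le1/4$, we get $\|v'\|^2\le\|\bar v_m\|^2/12$. Hence $\|\bar v_m\|^2\le12/11$, and
$$\ell\ge|\bar q_{m-1}^T\bar q_m|\ge\bar u\,|z_{m-1}(k)\,z_m(k)|.\tag{5.2}$$

*The size of the coefficients.* Fix $\Theta$. If its rank is less than $m-1$, the first alternative holds for every $W$. Otherwise, let $Q$ be uniformly distributed among the matrices with orthonormal columns. Then $S_{m-1}$ has full column rank almost surely.

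Choose a $t$-dimensional space containing the row space of $\Theta$, and let $\mathcal V$ be its intersection with $\mathrm{range}(Q_{k-1})^\perp$. Almost surely, $\dim\mathcal V=\nu:=t-k+1$. With $\Pi$ the orthogonal projector onto $\mathcal V$, set
$$Y=\|\Pi q_k\|^{-2}-1.$$
Given $Q_{k-1}$, the vector $q_k$ is uniform on the unit sphere of $\mathrm{range}(Q_{k-1})^\perp$. So $Y$ is distributed as a ratio $\chi^2_{n-t}/\chi^2_\nu$ of independent variables.

For $j>k$, let $h_j^T$ be the $k$th row of $S_{j-1}^\dagger\Theta$. It is determined by $Q_{j-1}$, and $z_j(k)=-h_j^Tq_j$. We have $h_j^Tq_k=1$, and $h_j^Tq_i=0$ for all other $i<j$. In particular, $h_j\in\mathcal V$ and $1\le\|h_j\|\|\Pi q_k\|$. The component of $h_j$ orthogonal to $\mathrm{range}(Q_{j-1})$ is $h_j-q_k$, whose squared norm is therefore at least $Y$. By (2.3),
$$\mathbb P\big(z_j(k)^2\ge Y/(4n)\ \big|\ Q_{j-1}\big)\ge1/2.\tag{5.3}$$

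It remains to estimate $Y$. Its numerator is at least $(n-t)/2\ge n/4$ with probability at least $1/2$. For $x\le\nu$,
$$\mathbb P(\chi^2_\nu\le x)\ge\frac{e^{-x/2}(x/2)^{\nu/2}}{\Gamma(\nu/2+1)}\ge\Big(\frac x{2e\nu}\Big)^{\nu/2},$$
and for $x>\nu$ this probability is at least $1/2\ge8\delta$. Taking $x=2e\nu(8\delta)^{2/\nu}$, we find that $Y/(4n)\ge c\,\delta^{-2/\nu}/\nu$ with probability at least $4\delta$.

There are at most two indices $j>k$. By (5.3), with probability at least $\delta$, all of them satisfy $z_j(k)^2\ge c\,\delta^{-2/\nu}/\nu$. We insert this in (5.2) with $\nu=p+2$, and in (5.1) with $\nu=p+1$. The probability bound holds for each $\Theta$, so Fubini's theorem provides a fixed $W$. □

**Remark** (Oversampling of the two variants). Suppose that we require full-rank least squares problems and a loss of at most $\Lambda\bar u<1/4$, with failure probability below $\delta\le1/16$, for every $W$ with orthonormal columns. Let $\Lambda\ge1$ and $t\le n/2$. By Theorem 6, every sketch needs
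$$p+2\ge\frac{2\log(1/\delta)}{\log(Cn\Lambda)}\quad\text{for RGS-L2C},\qquad p+1\ge\frac{\log(1/\delta)}{\log(Cn\Lambda)}\quad\text{for RGS-L2M}.$$
By Theorems 2 and 3, the same inequalities with denominator $\log\big(\Lambda/(C(n\lambda)^8)\big)>0$ are sufficient for a Gaussian sketch, subject to (4.2). In the regime $\log(n\lambda)\ll\log\Lambda\ll\log(1/\delta)$, the classical variant therefore needs asymptotically twice the oversampling of the modified one.

## 6 Conclusion

For a numerically nonsingular input that is independent of the sketch, the RGS-L2 algorithms do not need $\Theta$ to be a subspace embedding. In the standard rounding model, $m-1$ rows are necessary and sufficient for a loss of orthogonality that is independent of $\kappa(W)$ and polynomial in the dimensions. Further rows reduce the probability of a large loss, and for $t\le n/2$ the Gaussian distribution attains the best possible exponent in each variant.

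We do not claim that the polynomial factors or the power of $K$ in (4.2) are sharp. The upper bounds also do not cover the Arnoldi process in finite precision, where later columns depend on $\Theta$ through earlier rounding errors.

## References

[1] Jang Y, Grigori L. Randomized orthogonalization process with reorthogonalization. Preprint.

[2] Balabanov O, Grigori L. Randomized Gram–Schmidt process with application to GMRES. *SIAM Journal on Scientific Computing.* 2022;44(3):A1450–A1474.

[3] Balabanov O. Randomized Cholesky QR factorizations. *arXiv:2210.09953.* 2022.

[4] Higgins AJ, Szyld DB, Boman EG, Yamazaki I. Analysis of randomized Householder-Cholesky QR factorization with multisketching. *arXiv:2309.05868.* 2023.

[5] Halko N, Martinsson PG, Tropp JA. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review.* 2011;53(2):217–288.

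[6] Epperly EN, Webber RJ. Sharp analysis of sketched least squares and randomized low-rank approximation. *arXiv:2605.19096.* 2026.

[7] Björck Å. Solving linear least squares problems by Gram-Schmidt orthogonalization. *BIT.* 1967;7(1):1–21.

[8] Kiełbasiński A. Analiza numeryczna algorytmu ortogonalizacji Grama-Schmidta. *Matematyka Stosowana.* 1974;2:15–35.

[9] Giraud L, Langou J, Rozložník M, van den Eshof J. Rounding error analysis of the classical Gram-Schmidt orthogonalization process. *Numerische Mathematik.* 2005;101(1):87–100.

[10] Smoktunowicz A, Barlow JL, Langou J. A note on the error analysis of classical Gram–Schmidt. *Numerische Mathematik.* 2006;105(2):299–313.

[11] Yamamoto Y. Stability analysis of the classical Gram-Schmidt method and the Hadamard product (in Japanese). *RIMS Kôkyûroku,* no. 1995.

[12] Higham NJ. *Accuracy and Stability of Numerical Algorithms.* 2nd ed. SIAM, 2002.

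[13] Muirhead RJ. *Aspects of Multivariate Statistical Theory.* Wiley, 1982.

[14] Chen Z, Dongarra JJ. Condition numbers of Gaussian random matrices. *SIAM Journal on Matrix Analysis and Applications.* 2005;27(3):603–620.

[15] Wedin PÅ. Perturbation theory for pseudo-inverses. *BIT.* 1973;13(2):217–232.
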